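# Resource-Constrained LLM Caching with Guarantees on Answer Error: Tight Memory Bounds for I.I.D. Requests

Claude

*Autonomous unpublished manuscript*

**Abstract**—An edge server can save energy by answering a prompt with the stored output of a large language model (LLM) for a similar prompt. The existing optimality guarantee for doing so under a resource budget concerns embedding distance, which need not reflect whether the answer is right. This paper studies the answer error itself, which the server observes only by paying for a query. Our benchmark knows the request distribution, picks $K$ cache entries from $n$ sample requests, and tunes a threshold for each from a finite menu. It is charged for every entry that wrongly accepts a request, which gives its actual error when acceptance regions are disjoint. For i.i.d. requests with bounded losses and costs, and any budget that pays for a $\delta$ fraction of the requests, we give an online policy that never exceeds the budget and whose expected error is at most $1+\varepsilon$ times the benchmark plus $\mathcal O(\delta)$. It stores $\mathcal O(K\varepsilon^{-2}\log(1/\delta))$ entries and needs a horizon that is linear in $n$ and polynomial in the other parameters. Nothing is assumed about the dimension or about how answers depend on prompts. For $K\ge2$, $\varepsilon\le1/4$ and $\delta\le\varepsilon^4/400$, we prove that this memory is optimal up to a constant factor among policies that access prompts through distances and use a horizon linear in $n$. The lower bound holds for Euclidean embeddings. With one more logarithmic factor in memory, a similar guarantee holds for every request sequence fixed in advance, against a benchmark whose entries must be robust to paraphrasing.

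**Index Terms**—Boosting, edge computing, large language models, memory lower bounds, semantic caching, stochastic optimization

## 1 Introduction

Running a large language model (LLM) takes far more energy than looking up a stored answer. An edge server with a limited energy supply therefore has good reason to reuse answers. A *semantic cache* does this by comparing the embedding of each new prompt with those of stored prompts [1], [2].

Wang, Perazzone, Liu and Chan [1] formulated the resulting control problem. Their algorithm enforces a time-averaged budget with a virtual queue and minimizes the embedding distance between a request and the cached prompt that serves it. For embeddings uniform on a $d$-dimensional cube, their optimality gap includes a term of order $(\log K/K)^{1/d}$, where $K$ is the cache size. They use distance as a stand-in for the quality of the answer. This leaves the following question:

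*How much memory does a budgeted cache need in order to answer as accurately as the best cache with $K$ entries, if distance cannot be trusted to predict error?*

Three things change when error replaces distance. First, a cache hit gives no feedback, so learning consumes the budget. Second, an additional entry can do harm by capturing requests that should have gone to the LLM. Third, a good set of entries may consist of prompts that individually look like all the others, and a small cache will almost never hold two of them at once.

Our policy does not try to find that set. It collects entries that are each slightly useful, and it trusts a hit in proportion to the number of entries that accept the request. A candidate entry earns credit for useful acceptances, pays for its errors, and is charged rent.

Our contributions are as follows. They assume bounded losses and costs and a finite menu of acceptance tests. The benchmarks count errors entry by entry.

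1) For every i.i.d. request distribution, $\mathcal O(K\varepsilon^{-2}\log(1/\delta))$ entries suffice to reach $1+\varepsilon$ times the error of the best $K$-entry cache built from $n$ requests, plus $\mathcal O(\delta)$. The policy has the same budget as the benchmark and a horizon linear in $n$ (Theorems 1 and 2).
2) For every request sequence fixed in advance, a further factor of $\log(K/\delta)$ in memory suffices against $K$ families of paraphrases, chosen in hindsight for each time frame (Theorem 3).
3) For $K\ge2$ and small $\varepsilon$ and $\delta$, the i.i.d. memory bound is tight for distance-based policies with a linear horizon (Theorem 4 and Corollary 1). For such policies, counting overlapping errors only once would force a factor of $K$ (Proposition 1).

Section 2 discusses related work, and Section 3 gives the model. Sections 4 and 5 present and analyze the algorithm. Section 6 proves the lower bounds, and Section 7 concludes.

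## 2 Related Work

Most theory for similarity caching takes the cost of an approximate answer to be a known function of the two requests. This includes [1], the analysis of Neglia, Garetto and Leonardi [3], and the learning algorithms in [4], [5]. Atalar et al. [6] learn reuse risks that are not determined by distance, over a discretized set of representatives. From [1] we keep the budget model and the observation that the virtual queue is bounded on every sample path. The queue comes from Lyapunov optimization [7].

A second line of work controls the error rate. The vCache system [8] learns a threshold for each entry under a parametric model, and AstralCache [9] bounds the fraction of wrong answers with high probability. Cui, Ma and Tang [10] use random audits. They also report that per-entry thresholds chosen in hindsight give several times the hit rate of vCache, which motivates a benchmark with tuned thresholds. Learning from labels that arrive only upon abstention was studied in [11] without a memory limit.

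Our techniques have several sources. The weights we place on requests are a negative-binomial variant of boost-by-majority [12], [13], where the expression $\varepsilon^{-2}\log(1/\delta)$ also appears. They are related to oblivious rounding [14] and distorted greedy selection [15]. Rent is used in the Landlord caching algorithm [16], and our i.i.d. search is a form of streaming best-arm selection [17]. Our lower bound uses the difficulty of detecting correlations with little memory, studied in another model by Dagan and Shamir [18].

For arbitrary sequences, the closest works are those of Peng and Zhang [19] and Peng and Rubinstein [20] on prediction with experts in small space. We borrow their argument that a learner cannot often miss an expert that it would keep forever. Their learners can sample any expert at will and compete with a single one. A cache can acquire only the current request, and treating each set of $K$ entries as an expert gives bounds exponential in $K$.

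In summary, we know of no earlier result that determines the memory needed to compete with a tuned cache in answer error.

## 3 System Model

### 3.1 Motivation

Consider two distant clusters of prompts, each requested half of the time, and a budget that pays for half of the requests. In one cluster all prompts have the same answer. In the other, every request has its own answer. A single entry covering the first cluster meets the budget with no error.

A policy whose query decisions ignore the answers, such as that of [1], behaves identically whichever cluster is which. In expectation, one of the clusters contains unqueried requests amounting to at least a quarter of the stream. If that cluster is the second one, the policy has error at least $1/4$ regardless of its memory.

### 3.2 Requests, Entries and Policies

In slot $t\in\{1,\dots,T\}$, the request is $z_t=(x_t,y_t,g_t)$. Here $x_t$ is the prompt, $y_t$ is the LLM's answer, and $g_t$ is the resource cost of computing it. A query costs $g_t$, reveals $y_t$ and $g_t$, and has no error. Returning a stored answer $v$ is free and has error $\ell(v,y_t)\in[0,1]$. The server may also give a free default reply, with error $1$. The loss $\ell$ is arbitrary, and the server can evaluate it when it has both answers.

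There is a menu $\mathcal R$ of $R$ *tests* $r(k,x)\in\{0,1\}$. The standard example accepts $x$ when its embedding is within a given distance of the stored prompt $k$. Tests may also use other features, such as prompt length.

An *entry* $e=(k,v,r)$ consists of a past prompt, its answer and a test. Its acceptance indicator and its *damage* on $z=(x,y,g)$ are
$$a(e,z):=r(k,x),\qquad d(e,z):=a(e,z)\,\ell(v,y).$$

An *$M$-entry policy* holds at most $M$ past prompts between slots, and a discarded prompt returns only if it is requested again. The policy learns about the current prompt through tests against the prompts it holds, or through its distances to them. We write $\mathrm{Err}$ for its expected time-averaged error. Its total cost must not exceed $\overline gT$.

### 3.3 Problem Formulation

Let the requests be i.i.d. A *reference* knows their distribution and sees $n$ independent sample requests with their answers. It selects, possibly at random, a set $\mathcal C$ of at most $K$ entries made from these samples, with tests of its choice. It queries every request that none of its entries accepts. For a fresh request $z$, put
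$$h(z):=\mathbb 1\{\text{some }e\in\mathcal C\text{ accepts }z\},\qquad D(z):=\sum_{e\in\mathcal C}d(e,z).$$
Our benchmark is the infimum over references in
$$\textbf{P1:}\qquad \mathrm{OPT}_n:=\inf\ \mathbb E[D(z)]\quad\text{s.t.}\quad \mathbb E[g\,(1-h(z))]\le\overline g. \tag{1}$$
The infimum is $\infty$ if no reference is feasible. When no request is accepted twice, $D$ is exactly the error of the reference.

**Challenges.** The online policy does not know the distribution, and it can store only a tiny part of the $n$ candidates available to the reference. It must also pay for every observation of an answer or a cost.

## 4 Algorithm for Online Decisions

We make one standing assumption.

**Assumption 1.** Costs lie in $[G_0,G_1]$ with $G_0>0$, and $\delta G_1\le\overline g\le G_1$.

We take $1/\varepsilon\ge1$ and $1/\delta\ge2$ to be integers, and define
$$\kappa:=\frac{G_1}{G_0},\qquad \eta:=\frac\delta K,\qquad m:=\frac{8\lceil\ln(1/\delta)\rceil}{\varepsilon^2},\qquad J:=(1+\varepsilon)mK.$$

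### 4.1 Main Concepts

#### 4.1.1 Frames and Virtual Queue

Time is divided into frames of $W=H/\delta$ slots, with $H$ given in Section 4.2. In each frame, $H$ slots are *audits*, in which the LLM is always queried. Only audits are used for learning. Let $U_f$ be the total cost in frame $f$. Set $Q_1=0$, $V:=G_1^2W/\delta$, and
$$Q_{f+1}=\max\{0,\,Q_f+U_f-\overline gW\},\qquad \lambda_f:=Q_f/V. \tag{2}$$

If $\lambda_fG_0<1$, a miss is sent to the LLM and we put $c(z):=\lambda_fg$. Otherwise a miss receives the default reply and we put $c(z):=1$. In both cases $c(z)$ is the error of a miss plus $\lambda_f$ times its cost, and
$$0\le c(z)\le\min\{\kappa,\lambda_fg\}. \tag{3}$$

#### 4.1.2 Stages and Gains

The cache is an ordered list of entries divided into $J$ stages. Let $\nu_j(z)$ be the number of entries in stages $1,\dots,j$ that accept $z$, with $\nu_0=0$.

Let $B_j$ be a sum of $J-j+1$ independent geometric variables on $\{0,1,\dots\}$, each of mean $1/K$. In particular, $B_{J+1}=0$. Define
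$$w_j(i):=\Pr\{i+B_j<m\}.$$
This weight is nonincreasing in $i$. It measures the value of one more acceptance when $m$ are wanted and the remaining stages may supply some.

Suppose that an entry $e$ in stage $j$ is preceded by $i$ entries that accept $z$. Its *gain* on $z$ is
$$c(z)\,w_j(i)\,a(e,z)-d(e,z)\ \in[-1,\kappa]. \tag{4}$$
We write $\gamma_j(z)$ for the total gain of stage $j$.

#### 4.1.3 Rent

Candidates are tried in *cells*, each holding at most one entry, its *tenant*. A new tenant consists of an audited prompt, its answer and a uniformly random test. It starts with balance $\kappa$. At each later audit it receives its gain and pays a rent of at most $\kappa$. It is evicted when its balance becomes negative.

A balance never falls below $-2\kappa$. Hence, at every point of a tenancy,
$$\text{total gain}\ \ge\ \text{total rent}-3\kappa. \tag{5}$$

### 4.2 Key Steps

#### 4.2.1 Overall Procedure

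**Algorithm 1.** For each frame $f$:

1. Empty the cache and compute $\lambda_f$.
2. In an audit slot, query the LLM and pass the request to Routine A or Routine B.
3. In any other slot, with probability $\min\{1,\nu_J(z_t)/m\}$, return the answer of a uniformly random accepting entry. Otherwise treat the request as a miss.
4. At the end of the frame, update the queue by (2).

As a *safeguard*, once the cumulative cost exceeds $\overline gT-G_1$, all remaining requests receive the default reply.

#### 4.2.2 Routine A, for I.I.D. Requests

Put $n':=nR/(\delta\eta^2)$, $H_0:=4n'/\eta^3$ and $H:=JH_0/\eta$. The first $H$ slots of the frame are audits. The stages are filled in order. Each receives at most one entry and is then frozen.

To fill stage $j$, make one run of $H_0$ audits for each rent $\theta=\kappa\eta,2\kappa\eta,\dots,\kappa$, in that order. A run uses one working cell, initially vacant.

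- If the cell is vacant, the audit supplies a new tenant.
- If it is occupied, the tenant receives the gain (4) with $i=\nu_{j-1}(z)$ and pays $\theta$.
- Just before one uniformly random audit of the run, inspect the cell. If it holds one of the run's first $n'$ tenants, copy that tenant into stage $j$, replacing any earlier copy.

#### 4.2.3 Routine B, for Arbitrary Requests

Put $L:=\lceil\log_2(1/\eta)\rceil$, $\mu:=\kappa2^{-L}$, $q:=\eta/L$ and $H:=KRL^2/\delta^2$. Each stage consists of $L$ ordered cells, and the cache consists of their tenants.

Split the frame into $H$ blocks of $1/\delta$ slots, and audit one uniformly random slot in each. The cache changes only at the end of a block, when all cells update simultaneously.

- A tenant receives its gain (4) on the audited request. It pays rent $\mu2^{o}$, where $o$ is the number of occupied cells before it *in its own stage*.
- A vacant cell independently takes the audited request as a tenant with probability $q$.

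The rent doubles because weak tenants may occupy a stage just when a valuable request arrives. They can fill all $L$ cells only by paying a high total rent, and by (5) they must earn it.

## 5 Performance Analysis

Throughout this section, $T$ is a multiple of $W$ and $T\ge W/\delta^3$.

### 5.1 Constraint Satisfaction

**Theorem 1.** *For every request sequence, Algorithm 1 spends at most $\overline gT$, and the safeguard affects at most $4\kappa\delta T$ slots. In the run without the safeguard, $\lambda_fG_1\le2\kappa$ in every frame.*

*Proof.* The safeguard gives the first claim. Now consider the run without it. If $Q_f\ge V/G_0$, only audits are queried, so $U_f\le\delta WG_1\le\overline gW$ and the queue does not grow. Otherwise it grows by at most $G_1W$. Thus
$$Q_f\le V/G_0+G_1W\le2\kappa G_1W/\delta,$$
which gives the last claim.

By (2), the cost through slot $\tau$ is at most $\overline g(\tau+W)+2\kappa G_1W/\delta$. If this exceeds $\overline gT-G_1$, then $G_1/\overline g\le1/\delta$ gives
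$$T-\tau<W+1/\delta+2\kappa W/\delta^2\le4\kappa W/\delta^2\le4\kappa\delta T.\qquad\square$$

### 5.2 Optimality Gap for I.I.D. Requests

The lemmas in this section concern the run without the safeguard. In a non-audit slot, each accepting entry is used with probability at most $1/m$. The expected error plus $\lambda_f$ times the cost is therefore at most
$$\Phi(z):=\frac1m\sum_{e\text{ in cache}}d(e,z)+c(z)\Big(1-\frac{\min\{\nu_J(z),m\}}m\Big). \tag{6}$$

For $h\in\{0,1\}$ and $D\ge0$, define the *shortfall* of stage $j$ by
$$\Delta_j(z,h,D):=\frac{c(z)\,w_j(\nu_j(z))\,h-D}{K}-\gamma_j(z).$$
The following pointwise inequality shows that each stage only has to do as well as an average entry of the reference.

**Lemma 1.** *For every cache, request $z$, $h\in\{0,1\}$ and $D\ge0$,*
$$\Phi(z)\le c(z)(1-h)+(1+\varepsilon)D+\kappa\delta+\frac1m\sum_{j=1}^J\Delta_j(z,h,D).$$

*Proof.* See Appendix A. $\square$

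**Lemma 2.** *Let the requests be i.i.d., and condition on the earlier frames. For the cache built by Routine A, any independent reference and a fresh request $z$, we have $\mathbb E[\Delta_j(z,h(z),D(z))]\le8\kappa\eta$ for every $j$.*

*Proof.* See Appendix B. $\square$

**Theorem 2.** *Let the requests be i.i.d. from any distribution satisfying Assumption 1. Algorithm 1 with Routine A stores at most $J+1=\mathcal O(K\varepsilon^{-2}\log(1/\delta))$ entries and has frame length $W=4nRJK^6/\delta^8$. For every multiple $T\ge W/\delta^3$ of $W$, it meets the budget and*
$$\mathrm{Err}\le(1+\varepsilon)\,\mathrm{OPT}_n+24\kappa\delta.$$

*Proof.* Fix a feasible reference, and first omit the safeguard. Let $E_f$ be the total error in frame $f$, and put $E_f^*:=W\,\mathbb E[D]$.

By Lemma 2, the shortfalls contribute at most $8\kappa\eta J/m\le16\kappa\delta$ to the expectation of the bound in Lemma 1. By (1) and (3), $\mathbb E[c(1-h)]\le\lambda_f\overline g$. Each audit has no error and adds at most $2\kappa$ to $\lambda_fU_f$. Hence
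$$\mathbb E[E_f+\lambda_fU_f\mid\text{earlier frames}]\le(1+\varepsilon)E_f^*+\lambda_f\overline gW+19\kappa\delta W. \tag{7}$$

Since $|U_f-\overline gW|\le G_1W$, squaring (2) gives
$$\frac{Q_{f+1}^2-Q_f^2}{2V}\le\lambda_f(U_f-\overline gW)+\frac{\delta W}2.$$
Summing over frames yields $\sum_f\lambda_f(U_f-\overline gW)\ge-\delta T/2$. Together with (7), this gives
$$\sum_f\mathbb E[E_f]\le(1+\varepsilon)\sum_fE_f^*+20\kappa\delta T.$$
By Theorem 1, the safeguard adds at most $4\kappa\delta T$. Divide by $T$ and take the infimum over references. $\square$

*Remark.* The memory does not depend on $n$, $T$, $R$ or the embedding dimension. Costs may be correlated with prompts and answers in any way. No cost predictor is needed, because gains are computed only on audits.

### 5.3 Optimality Gap for Arbitrary Requests

Now fix any sequence $z_1,\dots,z_T$. A *family* in a frame is a set $F$ of its slots, together with a test $r$ such that $r(x_s,x_t)=1$ for all $s<t$ in $F$. Thus any member, once cached, accepts all later members. The family's damage in slot $t$ is the worst that an earlier member would cause:
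$$D_F(t):=\max_{s\in F,\ s<t}d\big((x_s,y_s,r),z_t\big).$$
An empty maximum is $0$. Damage is charged in every slot of the frame, including slots outside $F$.

In each frame, the benchmark chooses $K$ disjoint, possibly empty, families $F_1,\dots,F_K$. Put $h_t:=\mathbb 1\{t\in\bigcup_iF_i\}$ and $D_t:=\sum_iD_{F_i}(t)$. The benchmark minimizes $\sum_tD_t$ over the frame, subject to $\sum_tg_t(1-h_t)\le\overline gW$. Let $\mathrm{OPT}_{\rm fam}$ be the sum of these minima divided by $T$.

For example, in a metric space, the requests with answer $v$ in a ball of radius $\rho$ form a family under the threshold $2\rho$. Its damage is at most the loss of $v$ on the concentric ball of radius $3\rho$.

**Lemma 3.** *Fix the request sequence and condition on the earlier frames. Under Routine B, for any $K$ disjoint families and every $j$,*
$$\sum_{t\text{ in the frame}}\mathbb E[\Delta_j(z_t,h_t,D_t)]\le5\kappa\eta W,$$
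*where each shortfall is computed with the cache held in slot $t$.*

*Proof.* See Appendix C. $\square$

**Theorem 3.** *Fix any request sequence satisfying Assumption 1. Algorithm 1 with Routine B stores at most $JL+1=\mathcal O(K\varepsilon^{-2}\log(1/\delta)\log(K/\delta))$ entries and has frame length $W=KRL^2/\delta^3$. For every multiple $T\ge W/\delta^3$ of $W$, it meets the budget and*
$$\mathrm{Err}\le(1+\varepsilon)\,\mathrm{OPT}_{\rm fam}+24\kappa\delta.$$

*Proof.* Take optimal families in each frame and put $E_f^*:=\sum_tD_t$. Since $\Phi\ge0$, we may bound its sum over non-audit slots by its sum over all slots. Lemmas 1 and 3, inequality (3) and the benchmark's constraint then give (7). The rest of the proof of Theorem 2 applies unchanged. The one additional entry holds the audited request until its block ends. $\square$

## 6 Memory Lower Bounds

In this section all costs equal $1$, the loss is $\mathbb 1\{v\ne y\}$, and $1/\varepsilon$ and $1/\delta$ need not be integers. The policy may use unlimited computation and unlimited memory for anything other than prompts. It may even be told each answer for free after the slot ends.

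**Theorem 4.** *Let $K\ge2$, $0<\varepsilon\le1/4$, $0<\delta<\varepsilon^2/20$ and $C\ge1$, and suppose that*
$$M\le\frac{K-1}{9\varepsilon^2}\ln\frac{\varepsilon^2}{20\delta}.$$
*For every sufficiently large $n$, there are a finite set of unit vectors and a menu of two Euclidean distance thresholds with the following property. For every $T\le Cn$ and every $M$-entry policy with budget $\overline g=13\delta$, some i.i.d. request distribution forces either an expected time-averaged cost above $\overline g+\delta$ or*
$$\mathrm{Err}>(1+\varepsilon)\mathrm{OPT}_n+\delta.$$

### 6.1 Hiding the Best Cache

Let $u:=\lfloor\delta n/\ln(K/\delta)\rfloor$. There are two kinds of prompts.

- An *anchor* is an index in $[u]:=\{1,\dots,u\}$. Its answer is $0$.
- A *probe* consists of a type (good or bad), a vector $\xi\in\{0,1\}^u$ and a tag in $[n^3]$. A good probe has answer $0$. A bad probe has its tag as its answer.

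Join anchor $k$ to each probe with $\xi_k=1$, and let $B$ be the adjacency matrix of this graph. For small $\alpha>0$, the matrix $I+\alpha B$ is positive definite, so it is the Gram matrix of a set of unit vectors. These are the embeddings. Joined prompts are at distance $\sqrt{2-2\alpha}$, and all other distinct prompts are at distance $\sqrt2$. These two values form the menu.

Fix a secret set $A\subseteq[u]$ of size $K$, and fix $\beta>0$ with $\beta+\delta\le1/2$. Under the distribution $P_A$, a request is a uniform anchor with probability $\delta$, a bad probe with probability $\beta$, and a good probe otherwise. Tags are uniform and independent.

Given a probe's type, every bit $\xi_k$ has mean $p_{\rm good}$ or $p_{\rm bad}$, both in $(0,1)$. The bits outside $A$ are independent of each other and of the bits in $A$. The bits in $A$ have a joint law, specified below, that does not depend on $n$.

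A tag repeats within $Cn$ slots with probability $o(1)$. When analyzing the policy, we may therefore draw tags without replacement, which changes its time-averaged error and cost by $o(1)$. Every unqueried bad probe then has error $1$. All $o(1)$ terms refer to $n\to\infty$ with the other parameters fixed, and are uniform over policies and over $T\le Cn$.

A *collision* occurs when the policy holds two different anchors of $A$ at once.

**Lemma 4.** *For fixed $M$ and $C$, every $M$-entry policy has a set $A$ for which a collision within $Cn$ slots has probability $o(1)$ under $P_A$.*

*Proof.* See Appendix D. $\square$

The reference stores the anchors of $A$ with the smaller threshold. Its sample lacks one of them with probability at most $Ke^{-\delta n/u}\le\delta$. In that case it stores a single entry that accepts everything.

Define $\phi_{\rm bad}$ as the average over $t$ of the probability that no collision has yet occurred and the policy queries in slot $t$, given that request $t$ is a bad probe. Define $\phi_{\rm good}$ likewise. For the set $A$ of Lemma 4,
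$$\mathrm{Err}\ge\beta(1-\phi_{\rm bad})-o(1),\qquad \text{average cost}\ge\phi_{\rm good}/2-o(1). \tag{8}$$

### 6.2 The Tight Bound

*Proof of Theorem 4.* Set $\beta:=4\delta/\varepsilon$. On a good probe, exactly one uniformly chosen bit in $A$ equals $1$. On a bad probe, this happens with probability $1-3\varepsilon$, and otherwise all bits in $A$ are $0$. Thus $p_{\rm good}=1/K$ and $p_{\rm bad}=(1-3\varepsilon)/K$.

The reference never accepts a request twice. Its cost is at most $\delta+3\varepsilon\beta=13\delta$, so
$$\mathrm{OPT}_n\le\beta(1-3\varepsilon)+\delta.$$
Suppose that the policy meets both the cost bound and the error bound. Then $\mathrm{Err}\le\beta(1-2\varepsilon)+3\delta$, and (8) gives
$$\phi_{\rm bad}\ge5\varepsilon/4-o(1),\qquad\phi_{\rm good}\le28\delta+o(1).$$

Before a collision, the policy sees at most $M$ bits of the current probe, of which at most one lies in $A$. Given the past and the type, these bits are independent. For one bit, the bad-to-good likelihood ratio has second moment
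$$1+\frac{(p_{\rm bad}-p_{\rm good})^2}{p_{\rm good}(1-p_{\rm good})}=1+\frac{9\varepsilon^2}{K-1}$$
under the good law. The past is independent of the current type, so the Cauchy–Schwarz inequality gives
$$\phi_{\rm bad}^2\le\phi_{\rm good}\exp\Big(\frac{9\varepsilon^2M}{K-1}\Big)\le\frac{28}{20}\,\varepsilon^2+o(1).$$
Since $25/16>28/20$, this is a contradiction for large $n$. $\square$

Fix $R\ge2$. Call $M$ *sufficient* if there is a constant $C$, independent of $n$, with the following property. For every $n$, every menu of at most $R$ tests and every $\overline g\in[\delta,1]$, some $M$-entry policy with a horizon $T\le Cn$ meets the budget and has $\mathrm{Err}\le(1+\varepsilon)\mathrm{OPT}_n+\delta$ on all i.i.d. distributions.

**Corollary 1.** *For $K\ge2$, $\varepsilon\le1/4$ and $\delta\le\varepsilon^4/400$, the least sufficient $M$ is $\Theta(K\varepsilon^{-2}\log(1/\delta))$, with absolute implied constants.*

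*Proof.* For the upper bound, apply Theorem 2 with parameters $1/\lceil1/\varepsilon\rceil$ and $1/\lceil24/\delta\rceil$. For the lower bound, apply Theorem 4 and use $\ln(\varepsilon^2/(20\delta))\ge\frac12\ln(1/\delta)$. $\square$

### 6.3 Why Errors Are Counted Entry by Entry

Restrict **P1** to caches whose entries share one answer, and count each error once by replacing $D$ with $\max_{e\in\mathcal C}d(e,z)$. Call the resulting value $\mathrm{OPT}'_n$. Since $\mathrm{OPT}_n\le K\,\mathrm{OPT}'_n$, Theorem 2 achieves the factor $(1+\varepsilon)K$ against it. No factor below $K$ is possible with bounded memory and a linear horizon.

**Proposition 1.** *For $K\ge2$ and $0\le b<K$, there are $\delta,\overline g>0$ such that the following holds for all fixed $M$ and $C$ and all large $n$. On the prompts and menu of Section 6.1, no $M$-entry policy with $T\le Cn$ meets the budget and has $\mathrm{Err}\le b\,\mathrm{OPT}'_n+\delta$ on all i.i.d. distributions.*

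*Proof.* Take $\delta=\beta^2$ and $\overline g=\beta+\delta$. Keep the good probes of Theorem 4. On a bad probe, let the bits in $A$ all equal $1$ with probability $1/K$, and all equal $0$ otherwise. The reference is feasible, so $\mathrm{OPT}'_n\le\beta/K+\beta^2$.

Now $p_{\rm bad}=p_{\rm good}$, so $\phi_{\rm bad}=\phi_{\rm good}$. By (8), $\mathrm{Err}\ge\beta(1-4\beta)-o(1)$. For small enough $\beta$, this exceeds $b(\beta/K+\beta^2)+\beta^2$. $\square$

## 7 Conclusion

A budgeted semantic cache can compete in answer error with an optimally tuned $K$-entry cache, without assuming that similar prompts have similar answers. For i.i.d. requests, distance-based policies and a horizon linear in the benchmark's sample size, the memory required is $\Theta(K\varepsilon^{-2}\log(1/\delta))$ in the parameter range of Corollary 1.

The horizon in Theorem 2 has a large polynomial factor, which we have not optimized, and we have not evaluated the algorithm experimentally. The lower bounds use high-dimensional embeddings and do not cover policies that process raw embedding coordinates. They also concern only the i.i.d. benchmark, so the optimal memory for Theorem 3 remains open.

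## References

[1] S. Wang, J. B. Perazzone, C. Liu, and K. Chan, "Resource-constrained LLM inference in edge computing systems with provable guarantees," arXiv:2612.23325, 2026.

[2] F. Bang, "GPTCache: An open-source semantic cache for LLM applications enabling faster answers and cost savings," in *NLP-OSS*, 2023.

[3] G. Neglia, M. Garetto, and E. Leonardi, "Similarity caching: Theory and algorithms," *IEEE/ACM Transactions on Networking*, vol. 30, no. 2, 2022.

[4] X. Liu et al., "Semantic caching for low-cost LLM serving: From offline learning to online adaptation," arXiv:2508.07675, 2025.

[5] B. Atalar, X. Liu, J. Zuo, S. Wang, W. Chen, and C. Joe-Wong, "Continuous semantic caching for low-cost LLM serving," arXiv:2604.20021, 2026.

[6] B. Atalar, S. Beyene, X. Liu, and C. Joe-Wong, "Multi-turn semantic caching for low-cost LLM serving," arXiv:2611.01077, 2026.

[7] M. J. Neely, *Stochastic Network Optimization with Application to Communication and Queueing Systems*. Morgan & Claypool, 2010.

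[8] L. G. Schroeder et al., "vCache: Verified semantic prompt caching," arXiv:2502.03771, 2025.

[9] "AstralCache: Semantic caching via answer selection and trusted reuse with adaptive learning," arXiv:2612.26411, 2026.

[10] H. Cui, Q. Ma, and Z. Tang, "Semantic caches for LLM web services leave their error budget unspent," arXiv:2611.02498, 2026.

[11] A. Gangrade, A. Kag, A. Cutkosky, and V. Saligrama, "Online selective classification with limited feedback," in *NeurIPS*, 2021.

[12] Y. Freund, "Boosting a weak learning algorithm by majority," *Information and Computation*, vol. 121, no. 2, 1995.

[13] A. Beygelzimer, S. Kale, and H. Luo, "Optimal and adaptive algorithms for online boosting," in *ICML*, 2015.

[14] N. E. Young, "Randomized rounding without solving the linear program," in *SODA*, 1995.

[15] C. Harshaw, M. Feldman, J. Ward, and A. Karbasi, "Submodular maximization beyond non-negativity: Guarantees, fast algorithms, and applications," in *ICML*, 2019.

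[16] N. E. Young, "On-line file caching," *Algorithmica*, vol. 33, no. 3, 2002.

[17] T. Jin, K. Huang, J. Tang, and X. Xiao, "Optimal streaming algorithms for multi-armed bandits," in *ICML*, 2021.

[18] Y. Dagan and O. Shamir, "Detecting correlations with little memory and communication," in *COLT*, 2018.

[19] B. Peng and F. Zhang, "Online prediction in sub-linear space," in *SODA*, 2023.

[20] B. Peng and A. Rubinstein, "Near optimal memory-regret tradeoff for online learning," in *FOCS*, 2023.

## Appendix A: Proof of Lemma 1

Let $\Gamma_j(k):=\sum_{i=0}^{k-1}w_j(i)$, so that $\Gamma_{J+1}(k)=\min\{k,m\}$.

A geometric variable of mean $1/K$ is zero with probability $K/(K+1)$. Conditioned on being positive, it is distributed as one plus a copy of itself. Therefore
$$(K+1)\,w_j(i)=K\,w_{j+1}(i)+w_j(i+1).$$
Rearranging and summing over $i<k$ gives
$$\Gamma_{j+1}(k)-\Gamma_j(k)=\frac{w_j(0)-w_j(k)}K. \tag{9}$$

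For one such geometric variable $X$ and $s>0$,
$$\mathbb E[e^{-sX}]=\Big(1+\frac{1-e^{-s}}K\Big)^{-1}\le e^{-(s-s^2)/K}.$$
Here we used $\ln(1+v)\ge v-v^2/2$ and $s-s^2/2\le1-e^{-s}\le s$. With $s=\varepsilon/4$, Markov's inequality gives
$$w_1(0)\le e^{sm-(1+\varepsilon)m(s-s^2)}\le e^{-\varepsilon ms+2ms^2}=e^{-\varepsilon^2m/8}\le\delta.$$
Now sum (9) over $j$ with $k=m$. Since $w_j(m)=0$,
$$\frac1K\sum_{j=1}^Jw_j(0)=m-\Gamma_1(m)\ge m(1-\delta). \tag{10}$$

Omit the argument $z$, and let $d_{\rm tot}$ be the total damage of the cache. By (4), $\gamma_j$ equals $c\,[\Gamma_j(\nu_j)-\Gamma_j(\nu_{j-1})]$ minus the damage of stage $j$. Telescoping and applying (9) gives
$$c\min\{\nu_J,m\}-d_{\rm tot}=\sum_j\gamma_j+\frac cK\sum_j\big(w_j(0)-w_j(\nu_j)\big).$$
The last sum is nonnegative, so multiplying it by $h$ can only decrease it. By (6) and (10),
$$m\Phi\le cm-chm(1-\delta)+\sum_j\Big(\frac{c\,w_j(\nu_j)h}K-\gamma_j\Big).$$
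The sum on the right equals $\sum_j\Delta_j+JD/K$. Use $J/K=(1+\varepsilon)m$ and $c\le\kappa$, and divide by $m$. $\square$

## Appendix B: Proof of Lemma 2

Condition also on stages $1,\dots,j-1$. For an entry $e$, let
$$G(e):=\mathbb E_z\big[c(z)\,w_j(\nu_{j-1}(z))\,a(e,z)-d(e,z)\big]\in[-1,\kappa].$$
Let $e_j$ be the final entry of stage $j$, with $G(e_j):=0$ if there is none. We have $w_j(\nu_j)\le w_j(\nu_{j-1})$ and $h\le\sum_{e\in\mathcal C}a(e,z)$. Hence
$$\mathbb E[\Delta_j]\le\frac1K\,\mathbb E\sum_{e\in\mathcal C}G(e)-\mathbb E[G(e_j)]. \tag{11}$$

*The reference.* Let $\pi$ be the law of a new tenant, and put
$$\theta^*:=\min\{\theta\ge0:\pi(G>\theta)\le\delta/(nR)\}\in[0,\kappa].$$
Among the $nR$ entries available to the reference, the expected number with $G>\theta^*$ is at most $\delta$. Therefore
$$\frac1K\,\mathbb E\sum_{e\in\mathcal C}G(e)\le\theta^*+\kappa\eta. \tag{12}$$

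*Poor tenants are rarely copied.* For the analysis, extend each run indefinitely with fresh requests. Given a tenant $e$, the increments of its balance are i.i.d. with mean $G(e)-\theta$.

Call the tenant *poor* if $G(e)\le\theta-\kappa\eta$. By (5) and Wald's identity, applied to truncated tenancies, a poor tenant stays for at most $3/\eta$ audits in expectation. The inspection in one run thus copies a poor tenant with probability at most $3n'/(\eta H_0)$. Over all $1/\eta$ runs, this probability is at most $3\eta/4$.

*A good tenant is found.* Suppose that $\theta^*\ge2\kappa\eta$. Consider the run whose rent $\theta$ lies in $(\theta^*-2\kappa\eta,\ \theta^*-\kappa\eta]$. By the minimality of $\theta^*$, a new tenant has $G\ge\theta^*$ with probability at least $\delta/(nR)$.

The increments $X$ of such a tenant have mean at least $\kappa\eta$ and lie in an interval of length at most $2\kappa$. Hoeffding's lemma gives $\mathbb E[e^{-2\eta X/\kappa}]\le1$. By the maximal inequality for nonnegative supermartingales, the tenant is ever evicted with probability at most $e^{-2\eta}\le1-\eta$.

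It follows that the first $n'$ tenants are all evicted with probability at most
$$\Big(1-\frac{\eta\delta}{nR}\Big)^{n'}\le e^{-1/\eta}\le\eta.$$
If they are not all evicted, the cell is vacant before at most $n'$ audits. The inspection then fails to copy a tenant with probability at most $n'/H_0\le\eta/4$.

With probability at least $1-2\eta$, therefore, the last copy is made at a rent of at least $\theta$ and is not poor. In that case $G(e_j)\ge\theta^*-3\kappa\eta$. If instead $\theta^*<2\kappa\eta$, the same inequality holds whenever no poor tenant is copied, because then $G(e_j)\ge0$.

In all cases $G(e_j)\ge\theta^*-2\kappa$. Hence $\mathbb E[G(e_j)]\ge\theta^*-7\kappa\eta$. Combining this with (11) and (12) proves the lemma. $\square$

## Appendix C: Proof of Lemma 3

Condition first on the audited slots $t_1<\dots<t_H$. Fix stage $j$, and let $r_i$ be the test of family $F_i$. Quantities indexed by $\tau$ are evaluated on $z_{t_\tau}$ with the cache held in block $\tau$.

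*Rent is covered by gains.* Let $O_\tau$ be the number of occupied cells in stage $j$, and put $\overline\theta_\tau:=\mu2^{O_\tau}$. This is at least the rent of any cell in the stage, including the rent a vacant cell would charge. The total rent actually charged is $\overline\theta_\tau-\mu$. The expected number of tenancies is at most $LqH$, so (5) gives
$$\mathbb E\sum_\tau\overline\theta_\tau\le\mathbb E\sum_\tau\gamma_{j,\tau}+\mu H+3\kappa LqH. \tag{13}$$

*Ladder steps.* For each $i\le K$, define $S_i(0)=0$ and
$$S_i(\tau)-S_i(\tau-1)=c_\tau w_j(\nu_{j,\tau})\,\mathbb 1\{t_\tau\in F_i\}-D_{F_i}(t_\tau)-\overline\theta_\tau.$$
Each increment is at most $\kappa$. Call $\tau$ a *ladder step* of $i$ if $S_i(\tau')>S_i(\tau-1)$ for all $\tau\le\tau'\le H$.

The future minimum $\min_{\tau\le\tau'\le H}S_i(\tau')$ is at most $0$ at $\tau=0$ and equals $S_i(H)$ at $\tau=H$. It increases only at ladder steps, and by at most $\kappa$ each time. Hence $S_i(H)$ is at most $\kappa$ times the number of ladder steps of $i$.

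A ladder step has a positive increment, which has two consequences. First, $t_\tau\in F_i$, so different families have different ladder steps. Second, some cell of the stage is vacant, since $O_\tau=L$ would give $\overline\theta_\tau=\kappa$.

*Few ladder steps can be missed.* Fix a cell $\sigma$ of the stage. The evolution of the cells before $\sigma$ does not depend on $\sigma$ or on later cells. Condition on their random choices.

Call $\tau$ *safe* for $\sigma$ if $t_\tau\in F_i$ for some $i$, and the entry $(x_{t_\tau},y_{t_\tau},r_i)$ would survive the frame if it moved into $\sigma$ after block $\tau$. Its gains and rents depend only on earlier cells, so the set of safe steps is now fixed.

Whenever $\sigma$ is vacant at a safe step, it takes that entry with probability $q/R$ and is then never vacant again. The expected number of safe steps at which $\sigma$ is vacant is therefore at most $R/q$.

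Every ladder step $\tau$ of $i$ is safe for $\sigma$. To see this, note that the entry accepts all later members of $F_i$ and has damage at most $D_{F_i}$. At a later step $\tau'$, its weight is at least $w_j(\nu_{j,\tau'})$ and its rent is at most $\overline\theta_{\tau'}$, both evaluated on the actual run. Its balance after step $\tau'$ would thus be at least
$$\kappa+S_i(\tau')-S_i(\tau)\ \ge\ \kappa+S_i(\tau-1)-S_i(\tau)\ \ge\ 0.$$

Each ladder step is therefore a safe step of some vacant cell. Summing over the $L$ cells gives $\mathbb E\sum_iS_i(H)\le\kappa LR/q$.

*Conclusion.* By definition,
$$\sum_\tau\Delta_{j,\tau}=\frac1K\sum_iS_i(H)+\sum_\tau\big(\overline\theta_\tau-\gamma_{j,\tau}\big).$$
With (13) and the parameters of Routine B,
$$\mathbb E\sum_\tau\Delta_{j,\tau}\le\frac{\kappa LR}{qK}+\mu H+3\kappa LqH\le5\kappa\eta H.$$
Finally, remove the conditioning on the audited slots. The cache held in a block is independent of that block's audit position. The expected sum over all slots is therefore $1/\delta$ times the expected sum over audits, and $H/\delta=W$. $\square$

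## Appendix D: Proof of Lemma 4

Let $P_0$ be the distribution in which all bits of a probe are independent given its type, with the same means as under $P_A$. It does not depend on $A$. Under $P_0$, the $K$ bits in $A$ have full support. Their law under $P_A$ therefore has density at most some constant $\Lambda\ge1$, independent of $n$. The same bound holds for every subset of these bits.

A *history* records the policy's random seed, the kind of each request, all anchor indices, probe types and tags, and every bit exposed by a distance. Bit $k$ of a probe is exposed in two ways: the probe arrives while anchor $k$ is held, or anchor $k$ arrives while the probe is held.

The bits exposed next are determined by the history so far. The ratio of the probabilities of a history under $P_A$ and $P_0$ is thus a product with one factor per probe. A factor equals $1$ if at most one bit in $A$ has been exposed for that probe, and is at most $\Lambda$ otherwise.

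Fix $N\ge1$. Let $\mathcal E_A$ be the event that a collision occurs within $Cn$ slots and that at most $N$ requests for anchors of $A$ have arrived by then. Stop the history at the first collision.

Until that time, a probe exposes at most one bit in $A$ when it arrives. It can expose a second only if it is held when an anchor of $A$ arrives. On $\mathcal E_A$, at most $MN$ probes do so. Hence
$$P_A(\mathcal E_A)\le\Lambda^{MN}P_0(\mathcal E_A).$$

Each slot creates at most $M$ new pairs of simultaneously held anchors. A given pair lies in a uniformly random $A$ with probability at most $K^2/u^2$. The average of $P_0(\mathcal E_A)$ over $A$ is therefore at most $MCnK^2/u^2$.

By Markov's inequality, more than $N$ requests for anchors of $A$ arrive with probability at most $\delta KCn/(uN)$. For some $A$, the collision probability is thus at most
$$\Lambda^{MN}\,\frac{MCnK^2}{u^2}+\frac{\delta KCn}{uN}.$$
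The ratio $n/u$ is bounded. Letting $n\to\infty$ and then $N\to\infty$ proves the lemma. $\square$
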